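# Analysis of Gradient Tree Backup under heavy-tailed noise: norm clipping, gradient filtering and sub-Gaussian rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The guarantee for Gradient Tree Backup rests on an $O(DG/\sqrt T)$ bound for the expected duality gap of stochastic descent-ascent on a convex set of diameter $D$. We add an online test that discards a few gradients, and obtain the bound $O\big(D(G+\sigma\sqrt{\log(1/\delta)})/\sqrt T\big)$ with probability $1-\delta$, for $\log(3/\delta)\le\sqrt T$. The unbiased gradients need only a conditional second moment at most $G^2$ and a conditional variance at most $\sigma^2$ in each direction, with $G$ and $\sigma$ known. The bound is optimal for $G/\sqrt T\le\sigma\le G$, and norm clipping with constant parameters cannot attain it. We also treat infinite variance, corrupted gradients, and Tree Backup on a uniformly mixing trajectory whose features and rewards have finite fourth moments.

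## 1 Gradient Tree Backup as a saddle-point problem

### 1.1 Definition

A behavior policy $\mu$ generates states $x_t$, actions $a_t$ and rewards $r_t$. We wish to evaluate a target policy $\pi$, with discount $\gamma<1$ and $\lambda\in[0,1]$. Write $\phi_t=\phi(x_t,a_t)$ and

$$\Delta_t=\gamma\mathbb E_\pi\phi(x_{t+1},\cdot)-\phi_t,\qquad e_t=\lambda\gamma\,\pi(a_t|x_t)\,e_{t-1}+\phi_t,$$

$$\hat A_t=e_t\Delta_t^\top,\qquad \hat b_t=r_te_t,\qquad \hat M_t=\phi_t\phi_t^\top .$$

Let $A,b,M$ be the stationary means of these estimates. Gradient Tree Backup [1] minimizes $\mathbf{MSPBE}(\theta)=\frac12\|A\theta+b\|^2_{M^{-1}}$ by descent-ascent, with the objective and sampled direction

$$f(\theta,\omega)=\langle A\theta+b,\omega\rangle-\tfrac12\|\omega\|_M^2,\qquad g_t=\big(\hat A_t^\top\omega,\ \hat M_t\omega-\hat A_t\theta-\hat b_t\big).\tag{1}$$

As in [1], we first study a general continuous convex-concave $f$. Its domain $Z=\Theta\times\Omega\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. The error of a point is

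$$\mathrm{Gap}(\theta,\omega)=\max_{\omega'\in\Omega}f(\theta,\omega')-\min_{\theta'\in\Theta}f(\theta',\omega).$$

Let $(F_t)$ be a filtration and write $\mathbb E_t=\mathbb E[\,\cdot\,|F_{t-1}]$. The iterate $z_t=(\theta_t,\omega_t)$ is $F_{t-1}$-measurable. The stochastic gradient $g_t^\circ$ is $F_t$-measurable, and $\bar g_t=\mathbb E_tg_t^\circ$ belongs to $\partial_\theta f(z_t)\times\partial_\omega(-f)(z_t)$. For known $p\in(1,2]$ and $L,s,\sigma>0$, we assume

$$\|\bar g_t\|\le L,\qquad \mathbb E_t\|g_t^\circ-\bar g_t\|^p\le s^p,\qquad \mathbb E_t|\langle g_t^\circ-\bar g_t,v\rangle|^p\le\sigma^p\|v\|^p\quad\forall v.\tag{H}$$

For $p=2$, $s^2$ bounds the trace of the noise covariance and $\sigma^2$ its largest eigenvalue. The ratio $\nu=s^2/\sigma^2$ is an effective dimension. If $\mathbb E_t\|g_t^\circ\|^2\le G^2$, then (H) holds with $L=s=G$ and some $\sigma\le G$.

The algorithm observes an $F_t$-measurable vector $g_t$. Round $t$ is *corrupted* if $g_t\ne g_t^\circ$. In the setting of [1] no round is corrupted.

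### 1.2 Convergence result

The main proposition of [1], taken from [2], gives the rate $O(DG/\sqrt T)$ for the averaged iterate. We read it as it is proved in [2]: it bounds the expected gap, and the moment bound holds conditionally on the current iterate. For bounded features and rewards, [3] obtains an $O(1/T)$ mean squared error when $A$ and $M$ are nonsingular, and [4, 5] give high-probability bounds for gradient TD.

We ask for the best bound that holds with probability about $1-e^{-k}$ under (H) alone. With finite variance, truncating or clipping gradients gives a noise term of order at best $s\sqrt{k/T}$ in [6] for minimization and in [7] for variational inequalities. Clipping is applied to on-policy TD in [8]. The sharpest bounds we know concern clipped SGD for convex minimization [9, 10]. The table lists the noise terms, divided by $D$.

| | $p=2$ | $1<p<2$ |
|---|---|---|
| Clipped SGD | $\sigma\sqrt{(\nu+\sqrt\nu\,k)/T}$, up to $\log\log T$ [9] | contains $\sigma(\sqrt\nu\,k/T)^{1-1/p}$ [10] |
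| Corollary 1 | $\sigma\sqrt{(\nu+k)/T}$ | $\sigma((\nu+k)/T)^{1-1/p}$ |

The only other term in our bound is $L/\sqrt T$, provided $k\le\sqrt T$ for $p=2$ and $\nu+k\le\sqrt T$ for $p<2$. The gain starts at $k\approx\sqrt\nu$. For $p=2$ it reaches a factor $\nu^{1/4}$ once $k\ge\nu$. Section 3.4 gives a matching lower bound for the noise term.

Rates of this form are known for estimating a single mean from independent samples [11, 12, 13]. Here each gradient has its own mean, which depends on the earlier samples, and it must be used before the next one is drawn. To our knowledge these rates are new in this setting, even for minimization.

## 2 Descent-ascent with clipped gradients

Before changing the algorithm we settle one question: could a better analysis of clipping give the sub-Gaussian rate?

### 2.1 Definition

For a step size $\alpha>0$ and a level $c\in(0,\infty]$, the clipped method is

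$$z_{t+1}=\Pi_Z\big(z_t-\alpha\min(1,c/\|g_t\|)\,g_t\big),\qquad \bar z_T=\frac1T\sum_{t=1}^Tz_t .$$

The choice $c=\infty$ is the method of [1] with a constant step.

### 2.2 Convergence understanding

**Proposition 1.** Let $k$ be a sufficiently large integer, $T\ge4k^2$, $Z=[-k^{-1/2},k^{-1/2}]^k$ and $z_1=0$. For every $\alpha$ and $c$ there is an uncorrupted convex minimization problem satisfying (H) with $p=2$, $\sigma=1$ and $L=s=\sqrt k$, on which, with probability at least $e^{-k}$,

$$\mathrm{Gap}(\bar z_T)\ge\frac{\varepsilon}{800},\qquad\text{where }\varepsilon=\frac{k^{1/4}}{\log k}\sqrt{\frac kT}.$$

On this class Corollary 1 gives $O(\sqrt{k/T})$ at the same confidence.

*Proof.* Put $v=(1,\dots,1)/\sqrt k$ and $H=\sqrt k/\varepsilon$. Then $\varepsilon\le1$ and $H\ge\sqrt k$. Let $\mathbf 1_i$ denote the $i$-th basis vector.

*Case 1: $c\le H$.* Set $q=\varepsilon^2/20000$ and $b_0=\varepsilon/(400(1-q))$. Draw i.i.d. gradients equal to $100H\mathbf 1_i$ with probability $q/k$ for each $i$ (a spike), and to $-b_0v$ otherwise. Their mean is $\varepsilon v/400$, and their second-moment matrix is at most $\frac12I+b_0^2vv^\top\preceq I$. Take $f(z)=\varepsilon\langle v,z\rangle/400$.

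Let $\beta=\min(b_0,c)/\sqrt k$. Before projection, coordinate $i$ moves by $\alpha(\beta-X_t)$, where

$$X_t=\beta\,\mathbb 1\{\text{spike}\}+c\,\mathbb 1\{\text{spike at }i\}.$$

We have $cq/k\le\beta/50$, both when $c\le b_0$ and when $b_0<c\le H$. Hence $\mathbb EX_t\le\beta/25$.

The coordinate can be negative at time $t$ only if the average of $X$ over some interval ending at $t-1$ exceeds $\beta$. By the maximal inequality for averages of nonnegative i.i.d. variables, this has probability at most $1/25$. So $\mathbb E\langle v,\bar z_T\rangle\ge-1/25$. Since $\langle v,\bar z_T\rangle\le1$, it is at least $-1/2$ with probability at least $0.3$. The gap is then at least $\varepsilon/800$.

*Case 2: $c>H$ and $\alpha\ge\varepsilon/k$.* Let $a=\min(1,\alpha\sqrt k)$ and $f(z)=\sqrt k\,|\langle v,z\rangle-3a/4|$, without noise. No gradient is clipped, and $\langle v,z_t\rangle$ alternates between a nonpositive value and $a$. Its average is at most $a/2$, so the gap is at least $\sqrt k\,a/4\ge\varepsilon/4$.

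*Case 3: $c>H$ and $\alpha<\varepsilon/k$.* Let $f(z)=-\varepsilon\langle v,z\rangle$ and $g_t=(\zeta_t-\varepsilon)v$. The $\zeta_t$ are i.i.d., equal to $\pm H/2$ with probability $H^{-2}$ each and to $0$ otherwise. Again no gradient is clipped.

Cover the run by windows of length $n=\lfloor H^2/(2\sqrt k)\rfloor$. There are at most $1+4k/\log^2k$ of them. With probability $nH^{-2}(1-2H^{-2})^{n-1}\ge1/(8\sqrt k)$, a window contains exactly one nonzero $\zeta_t$ and that value is positive. For large $k$, all windows have this form with probability at least $e^{-k}$.

On that event, the increments $\alpha(\varepsilon-\zeta_t)$ have a nonpositive sum over each full window. Over any interval their sum is therefore at most $2\alpha\varepsilon n\le\alpha H\le1/2$. It follows that $\langle v,z_t\rangle\le1/2$ for all $t$, and the gap is at least $\varepsilon/2$. ∎

## 3 Filtered Gradient Tree Backup

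### 3.1 Derivation of algorithm

In Case 1 the large gradients point in many directions and should be kept. In Case 3 they point the same way and should be dropped. A rule based on norms cannot separate the two cases, so we record the directions of the large gradients accepted so far.

The noise affects the gap through $\langle g_t,z_t-z\rangle$, where $z$ is unknown and $z_t$ moves. We remove the movement by adding one coordinate:

$$J_tg=\frac1{\sqrt2}\Big(g,\ \frac{\langle g,z_t-z_1\rangle}D\Big),\qquad\langle g,z_t-z\rangle=\big\langle J_tg,\ \sqrt2\,(z_1-z,\,D)\big\rangle.\tag{2}$$

From $y_t=J_tg_t$ we subtract a vector of norm at most $\rho$, which absorbs the unknown mean. The remainder $h_t$ is accumulated in a matrix $V_t$. A gradient is rejected if its remainder would bring $V_t$ too close to a rising barrier $u_tI$.

**Algorithm 1** Filtered descent-ascent

```
procedure (horizon T, barrier U > 0, radius ρ ≥ 2L)
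    Initialize z_1 in Z and V_0 = 0
    for t = 1 ... T do
        Observe g_t at z_t and set y_t = J_t g_t
        Test the gradient
            u_t = U (1 + 16 t / T),   R_t = (u_t I − V_{t−1})^{−1}
            h_t = argmin { h' R_t h : ||y_t − h|| ≤ ρ },   S_t = h_t' R_t h_t
            I_t = 1 if S_t ≤ 1/2 (accept), I_t = 0 otherwise (reject)
            V_t = V_{t−1} + I_t h_t h_t'
        Update parameters
            α_t = D / sqrt( 2 Σ_{i≤t} I_i ||g_i||² )     (no move if the sum is 0)
            z_{t+1} = Π_Z ( z_t − α_t I_t g_t )
    return the average of z_1, ..., z_T
```

An accepted round has $S_t<1$. By induction $V_t\prec u_tI$, so $R_t$ is well defined.

Call a round *large* if $\|y_t\|>\rho$. Any other round has $h_t=0$ and costs $O(d)$. In a large round, $h_t=\beta(R_t+\beta I)^{-1}y_t$, where $\beta>0$ solves the monotone scalar equation $\|y_t-h_t\|=\rho$. We store $V_t$ in an orthonormal basis of its range. With $j$ large rounds in total, the memory is $O(d(j+1))$, and each large round costs $O(dj+j^3)$ plus this scalar search.

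**Note:** Removing samples until the empirical covariance is bounded is the filtering principle of robust statistics, and [13] connects it to sub-Gaussian rates. Moving spectral barriers come from [14]; they are used for random vectors in [15] and online in [16]. Step 4 below is the Gaussian smoothing argument of [17]. Our contribution is the online rule, its analysis for martingale noise under (H), and its use through (2).

### 3.2 Convergence analysis

We say that a statement *holds at level $k$* if

$$\mathbb P(\text{at most $k$ rounds are corrupted and the statement fails})\le3e^{-k}.$$

Without corruption, this means that it holds with probability at least $1-3e^{-k}$. The letter $C$ denotes absolute constants.

**Theorem 1.** Assume (H), and run Algorithm 1 with $\rho\ge2L$. Let $k\ge1$ satisfy

$$\max(\sigma,\,s/\sqrt k)\,(T/k)^{1/p}\le\sqrt{U/k}.\tag{3}$$

Then, at level $k$, there are at most $2T(2s/\rho)^p+2k$ large rounds and

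$$\mathrm{Gap}(\bar z_T)\le\frac{2DL}{\sqrt T}+\frac{760\,D\max(\sqrt{kU},\,k\rho)}T .$$

**Corollary 1.** Assume (H).

(a) Let $p=2$ and $1\le m\le\sqrt T$. Take $U=T(\sigma^2+s^2/m)$ and $\rho=2L+\sqrt{U/m}$. For every $k\in[1,m]$, at level $k$, there are at most $10m^2$ large rounds and

$$\mathrm{Gap}(\bar z_T)\le CD\,\frac{L+s+\sigma\sqrt k}{\sqrt T}.$$

(b) Let $1<p\le2$ and $k\ge1$, and put $K=\nu+k$. Take $U=K\sigma^2(T/K)^{2/p}$ and $\rho=2L+\sqrt{U/K}$. At level $k$, there are at most $10K^2$ large rounds and

$$\mathrm{Gap}(\bar z_T)\le CD\Big(\frac L{\sqrt T}+\sigma\Big(\frac{\nu+k}T\Big)^{1-1/p}+\frac{L(\nu+k)}T\Big).$$

Part (a) with $L=s=G$ is the bound in the abstract. One tuning serves all levels up to $m$, with memory $O(dm^2)$.

The proof rests on a property of the filter alone. Put $\bar y_t=J_t\bar g_t$ and $\xi_t=J_t(g_t^\circ-\bar g_t)$. The map $J_t$ is $F_{t-1}$-measurable with norm at most one, so $\bar y_t$ and $\xi_t$ obey the bounds in (H).

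**Lemma 1.** Under the assumptions of Theorem 1, let $\tau=\max(\rho,\sqrt{U/k})$. At level $k$, the bound on the number of large rounds holds, and

$$\Big(\sum_tI_t\|y_t\|^2\Big)^{1/2}\le L\sqrt T+20k\tau,\qquad\Big\|\sum_t(I_ty_t-\bar y_t)\Big\|\le360k\tau .$$

*Proof.* Rescale so that $\tau=1$. Then $\rho\le1$, $L\le1/2$, $U\le k$, and $V_T\preceq17kI$.

For adapted variables $Y_t\in[0,1]$, the inequality $e^y\le1+2y$ on $[0,1]$ and Markov's inequality give

$$\mathbb P\Big(\sum_tY_t>2\sum_t\mathbb E_tY_t+k\Big)\le e^{-k}.\tag{4}$$

We exclude three events, each of probability at most $e^{-k}$, and consider outcomes with at most $k$ corrupted rounds.

An uncorrupted large round has $\|\xi_t\|>\rho/2$, which has conditional probability at most $(2s/\rho)^p$. Applying (4) to these indicators bounds the number of large rounds. This is the first excluded event.

*Step 1: a deterministic inequality.* For $0\preceq V\prec uI$ with eigenvalues $\ell_i$, let $\Lambda(u,V)=-\log\det(I-V/u)\ge0$. Then

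$$-\partial_u\Lambda(u,V)=\mathrm{tr}\big((uI-V)^{-1}-I/u\big)=\sum_i\frac{\ell_i}{u(u-\ell_i)},$$

which is nonincreasing in $u$. Put $W_t=R_t-I/u_t\succeq0$. Raising the barrier from $u_{t-1}$ to $u_t$ lowers $\Lambda$ by at least $(16U/T)\,\mathrm{tr}\,W_t$. Accepting $h_t$ raises it by $-\log(1-S_t)\le2S_t$. Since $\Lambda$ starts at zero and stays nonnegative,

$$\frac{8U}T\sum_t\mathrm{tr}\,W_t\le\sum_tI_tS_t.\tag{5}$$

*Step 2: few gradients are rejected.* Given $F_{t-1}$, draw $\eta\sim N(0,W_t)$ independently of $\xi_t$. A standard normal variable has $p$-th absolute moment at least $1/2$. Therefore

$$\mathbb E_t(\xi_t^\top W_t\xi_t)^{p/2}\le2\,\mathbb E_t|\langle\xi_t,\eta\rangle|^p\le2\sigma^p\,\mathbb E_t\|\eta\|^p\le2\sigma^p(\mathrm{tr}\,W_t)^{p/2}.$$

Let $Y_t=\min(1,\xi_t^\top R_t\xi_t)$, so that $Y_t\le(\xi_t^\top W_t\xi_t)^{p/2}+\|\xi_t\|^pU^{-p/2}$. By (3) and $x^{p/2}\le1+x$,

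$$\mathbb E_tY_t\le\frac kT\Big(2\Big(\frac Uk\mathrm{tr}\,W_t\Big)^{p/2}+1\Big)\le\frac{2U}T\mathrm{tr}\,W_t+\frac{3k}T.$$

In an uncorrupted round, $\xi_t$ is feasible in the definition of $h_t$. Hence $\min(1,S_t)\le Y_t$ in these rounds. With $Y=\sum_tY_t$ we get $\sum_tI_tS_t\le Y+k/2$. Outside a second excluded event, (4) and (5) give

$$Y\le\frac{4U}T\sum_t\mathrm{tr}\,W_t+7k\le\frac Y2+\frac k4+7k,$$

so $Y\le15k$.

Call a round *good* if it is uncorrupted and accepted, and *bad* otherwise. An uncorrupted rejected round has $Y_t>1/2$. So there are at most $31k$ bad rounds.

*Step 3: the squared norms.* Since $R_t\succeq I/(17k)$, an accepted round has $\|h_t\|^2\le17k/2$, and hence $\|y_t\|\le4\sqrt k$. A good round has $\|\xi_t-h_t\|\le2$, and hence $\|\xi_t\|^2\le25k$. Also $\|\xi_t\|^2\le17k\,\xi_t^\top R_t\xi_t$. Together these give $\|\xi_t\|^2\le25kY_t$ in good rounds, so

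$$\sum_{t\text{ good}}\|\xi_t\|^2\le375k^2.\tag{6}$$

By Minkowski's inequality, $(\sum_tI_t\|y_t\|^2)^{1/2}\le L\sqrt T+\sqrt{375k^2+16k^2}$. This proves the first inequality of the lemma.

*Step 4: a truncated sum, in all directions at once.* Let $\psi(x)=\max(-3,\min(x,3))$. Checking the ranges $x<-3$, $|x|\le3$ and $x>3$ shows that

$$e^{\psi(x)/3}\le1+x/3+|x|^p/3.$$

Using regular conditional laws, define

$$\Gamma(w)=\frac13\sum_t\Big(\psi(\langle\xi_t,w\rangle)-\mathbb E_t|\langle\xi_t,w\rangle|^p\Big).$$

Since $\mathbb E_t\xi_t=0$, we have $\mathbb Ee^{\Gamma(w)}\le1$ for each $w$. Let $P_v=N(v,I/k)$. By Fubini's theorem and Markov's inequality, $\int e^\Gamma dP_0\le e^k$ outside a third excluded event. Jensen's inequality then gives, for every unit vector $v$,

$$\int\Gamma\,dP_v\le\mathrm{KL}(P_v\|P_0)+\log\int e^\Gamma dP_0\le\frac{3k}2 .$$

Moreover, by (3) and $U\le k$,

$$\int\mathbb E_t|\langle\xi_t,w\rangle|^p\,dP_v(w)\le\mathbb E_t\Big(\langle\xi_t,v\rangle^2+\frac{\|\xi_t\|^2}k\Big)^{p/2}\le\sigma^p+\frac{s^p}{k^{p/2}}\le\frac{2k}T.$$

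Write $\Psi_t(v)=\int\psi(\langle\xi_t,w\rangle)\,dP_v(w)$. We have shown that

$$\sum_t\Psi_t(v)\le6.5k\qquad\text{for all unit }v.\tag{7}$$

*Step 5: comparison with the filtered sum.* In a good round, $I_ty_t-\bar y_t=\xi_t$ and

$$|\langle\xi_t,w\rangle|\le2+|\langle h_t,v\rangle|+|\langle\xi_t,w-v\rangle|.$$

Since $x-\psi(x)\le(|x|-3)_+$ and $(x-1)_+\le x^2/4$,

$$\langle\xi_t,w\rangle\le\psi(\langle\xi_t,w\rangle)+\tfrac12\langle h_t,v\rangle^2+\tfrac12\langle\xi_t,w-v\rangle^2 .$$

Integrating against $P_v$ gives

$$\langle I_ty_t-\bar y_t,v\rangle\le\Psi_t(v)+\tfrac12\langle h_t,v\rangle^2+\frac{\|\xi_t\|^2}{2k}.$$

In a bad round we use $\Psi_t(v)\ge-3$ to get

$$\langle I_ty_t-\bar y_t,v\rangle\le\tfrac32+I_t|\langle h_t,v\rangle|\le\Psi_t(v)+5+\tfrac12I_t\langle h_t,v\rangle^2 .$$

Now sum over $t$, using (6), (7) and $\sum_tI_t\langle h_t,v\rangle^2=v^\top V_Tv\le17k$. The total is at most $(6.5+155+8.5+187.5)k\le360k$ for every unit $v$. ∎

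*Proof of Theorem 1.* Convexity and concavity give

$$T\,\mathrm{Gap}(\bar z_T)\le\max_{z\in Z}\Big[\sum_t\langle I_tg_t,z_t-z\rangle+\sum_t\langle\bar g_t-I_tg_t,z_t-z\rangle\Big].$$

Let $E=\sum_tI_t\|g_t\|^2$. If $E=0$ the first sum vanishes. Otherwise, the standard bound for projected gradient descent with nonincreasing steps [18] shows that it is at most

$$\frac{D^2}{2\alpha_T}+\frac12\sum_t\alpha_tI_t\|g_t\|^2\le D\sqrt{2E}.$$

Since $\|g_t\|\le\sqrt2\|y_t\|$, Lemma 1 bounds this by $2D(L\sqrt T+20k\tau)$. By (2), the second sum is at most $2D\|\sum_t(I_ty_t-\bar y_t)\|\le720Dk\tau$. Finally, $k\tau=\max(\sqrt{kU},k\rho)$. ∎

*Proof of Corollary 1.* A statement that holds at a level $k'\ge k$ also holds at level $k$.

For (a), take $k'=\max(k,s^2T/U)\le m$, which satisfies (3). Then $k'U\le T(s^2+k\sigma^2)$ and $k'\rho\le2L\sqrt T+\sqrt{k'U}$. Also $2T(2s/\rho)^2\le8m^2$.

For (b), the level $K\ge\nu$ satisfies (3). Then $\sqrt{KU}/T=\sigma(K/T)^{1-1/p}$ and $K\rho=2LK+\sqrt{KU}$. Also $2T(2s/\rho)^p\le8K^{1+p/2}\le8K^2$. ∎

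### 3.3 Application to Tree Backup

Along a single trajectory, the direction in (1) is not conditionally unbiased. We handle this by treating failures of mixing as corruptions. Our assumptions are:

- **Assumption 1**: $\Theta$ and $\Omega$ are compact and convex.
- **Assumption 2**: The chain $(x_t,a_t)$ lives on a standard Borel space. From any start, its law after $j\,t_{\rm mix}$ steps is within $2^{-j}$ of the stationary law in total variation.
- **Assumption 3**: In stationarity, $\phi_t$, $\Delta_t$ and $r_t$ have finite fourth moments. Alternatively, the features are bounded and $r_t$ has finite variance.

We use the randomly cut trace

$$e_t=\chi_t\,\pi(a_t|x_t)\,e_{t-1}+\phi_t,$$

where the $\chi_t$ are independent Bernoulli$(\lambda\gamma)$ variables. Averaging over them gives the usual trace, so $A$ and $b$ are unchanged.

Under Assumption 3, the estimates $\hat A_t,\hat b_t,\hat M_t$ are square integrable in stationarity. In the first case this follows from $\|e_t\|_{L^4}\le\sum_j(\lambda\gamma)^{j/4}\|\phi_t\|_{L^4}$. In the second, $\|e_t\|$ is bounded by a multiple of a geometric variable independent of the trajectory. So one stationary transition satisfies the bounds in (H) with $p=2$, uniformly over $Z$. Let $L,s,\sigma$ be known constants for these bounds.

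Given $T$ transitions, put

$$\bar t=t_{\rm mix}+\Big\lceil\frac1{1-\lambda\gamma}\Big\rceil+1,\qquad n=\bar t\,\lceil\log_2(2T)\rceil,\qquad T'=\Big\lfloor\frac T{2n}\Big\rfloor.$$

*Filtered Gradient Tree Backup* runs Algorithm 1 for $T'$ rounds. Each round reads $2n$ transitions at fixed parameters and averages the direction (1) over the last $n$. It uses the tuning of Corollary 1(a), with $s$ and $\sigma$ multiplied by $\sqrt{20\bar t/n}$.

**Corollary 2.** Under Assumptions 1–3, let $1\le k\le m\le\sqrt{T'}$ and

$$\varepsilon_T=C\sqrt{\bar t/T}\,\big(L\sqrt{\log T}+s+\sigma\sqrt k\big).$$

From any initial state, each of the following holds with probability at least $1-5e^{-k}$.

(a) For the objective (1), $\mathrm{Gap}(\bar\theta,\bar\omega)\le D\varepsilon_T$.

(b) Drop the terms in $M$ and $\hat M_t$ from (1), let $\Omega$ be the centered ball of radius $\mathrm{diam}\,\Theta>0$, and take $L,s,\sigma$ for this problem. Then

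$$\|A\bar\theta+b\|\le\min_{\theta\in\Theta}\|A\theta+b\|+\varepsilon_T .$$

If moreover $A$ is nonsingular and $\theta^*=-A^{-1}b\in\Theta$, then $\|\bar\theta-\theta^*\|\le\|A^{-1}\|\,\varepsilon_T$.

The bilinear objective in (b) follows [19].

*Proof.* Let $X_t=(x_t,a_t,e_t,r_t,x_{t+1})$. Given the history up to time $t$, couple the state-action chain with a stationary copy at time $t+1+i\,t_{\rm mix}$. This fails with probability at most $2^{-i}$. From then on use the same transitions and the same $\chi$. The traces agree after the next cut, which occurs within $i\lceil1/(1-\lambda\gamma)\rceil$ steps except with probability at most $e^{-i}$. So the conditional law of $(X_{t+j},X_{t+j+1},\dots)$ is within

$$\varphi(j)=2\cdot2^{-\lfloor j/\bar t\rfloor}$$

of the stationary law in total variation.

For the stationary process and any real square-integrable $F$, Ibragimov's inequality [20] states that $|\mathrm{Cov}(F(X_0),F(X_j))|\le2\sqrt{\varphi(j)}\,\mathrm{Var}F(X_0)$. Since $\sum_{j\ge0}\sqrt{\varphi(j)}\le5\bar t$, an average over $n$ steps has variance at most $(20\bar t/n)\mathrm{Var}F(X_0)$. Applied to each direction and to each coordinate, this shows that a stationary block satisfies (H) with the rescaled $s$ and $\sigma$.

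In each round, use fresh randomness to couple the last $n$ transitions maximally with a block whose conditional law given the past is stationary. Let $g_t^\circ$ be the average direction over that block. The round is corrupted with conditional probability at most $\varphi(n)\le1/T$. The number $N$ of corrupted rounds thus satisfies

$$\mathbb P(N>k)\le e^{-k}\,\mathbb Ee^N\le e^{-k}e^{2T'/T}\le2e^{-k}.$$

Corollary 1(a) and $T'\ge T/(4n)$ now give (a).

For (b), write $B=\mathrm{diam}\,\Theta$. The same argument applies with $D=\sqrt5B$, and the gap is at least $B\big(\|A\bar\theta+b\|-\min_\Theta\|A\theta+b\|\big)$. ∎

### 3.4 Lower bound

The next construction adapts standard lower bounds for mean estimation [12, 21].

**Proposition 2.** Let $1<p\le2$, $1\le\nu\le T$ and $1\le k\le T$. Consider any algorithm, possibly randomized, that makes $T$ gradient queries on the unit ball of $\mathbb R^{\lfloor\nu\rfloor}$. There is an uncorrupted linear minimization problem satisfying (H) on which, with probability at least $e^{-k}/4$,

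$$\mathrm{Gap}\ge\frac1C\min\Big\{L,\ \sigma\Big(\frac{\nu+k}T\Big)^{1-1/p}\Big\}.$$

*Proof.* Fix an integer $j\le\nu$ and $q\le1/2$, and draw uniform signs $\epsilon_1,\dots,\epsilon_j$. Let the gradients be i.i.d., equal to $H\epsilon_i\mathbf 1_i$ with probability $q/j$ for each $i\le j$, and to zero otherwise. Choose $H$ so that their mean $\bar g$ has norm

$$qH/\sqrt j=\min(L,\ \sigma q^{1-1/p}/2).$$

For unit $v$ we have $\mathbb E|\langle g,v\rangle|^p\le qH^pj^{-p/2}\le(\sigma/2)^p$. Also $\mathbb E\|g\|^p\le(s/2)^p$. Centering at most doubles an $L^p$ norm, so (H) holds. An output $z$ has gap $\|\bar g\|+\langle\bar g,z\rangle$.

If $k\ge\nu$, take $j=1$ and $q=k/(2T)$. All gradients vanish with probability $(1-q)^T\ge e^{-k}$. The output is then independent of the sign, and the gap is at least $\|\bar g\|$ with probability at least $1/2$.

If $k<\nu$, take $j=\lfloor\nu\rfloor$ and $q=j/(2T)$. In expectation at most half of the signs are revealed, and the others remain uniform. The expected gap is therefore at least $(1-2^{-1/2})\|\bar g\|$. Since the gap is at most $2\|\bar g\|$, it is at least $0.09\|\bar g\|$ with probability at least $0.1$.

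In both cases $q\ge(\nu+k)/(8T)$, and some fixed choice of signs attains the stated probability. ∎

Taking $p=2$ and $L=s=G$ shows that Corollary 1(a) is optimal up to a constant whenever $G/\sqrt T\le\sigma\le G$.

## 4 Future work

Our lower bound does not match the term $L(\nu+k)/T$ in Corollary 1(b), which matters only when $\nu+k>\sqrt T$. Nor does it address the mixing and logarithmic factors in Corollary 2. The filter stores $O(m^2)$ vectors, and we do not know whether a constant number would suffice. It also needs the noise bounds as inputs. We have not optimized the constants or run experiments.

[1] A. Touati (2017) *Analysis of Tree backup algorithm: Tabular case, Linear Function approximation and gradient correction.*

[2] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro (2009) Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization.*

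[3] A. Touati, P.-L. Bacon, D. Precup and P. Vincent (2018) Convergent Tree Backup and Retrace with function approximation. *ICML.*

[4] B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan and M. Petrik (2015) Finite-sample analysis of proximal gradient TD algorithms. *UAI.*

[5] Y. Wang, W. Chen, Y. Liu, Z.-M. Ma and T.-Y. Liu (2017) Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. *NeurIPS.*

[6] A. Nazin, A. Nemirovsky, A. Tsybakov and A. Juditsky (2019) Algorithms of robust stochastic optimization based on mirror descent method. *Automation and Remote Control.*

[7] E. Gorbunov, M. Danilova, D. Dobre, P. Dvurechensky, A. Gasnikov and G. Gidel (2022) Clipped stochastic methods for variational inequalities with heavy-tailed noise. *NeurIPS.*

[8] S. Cayci and A. Eryilmaz (2023) Provably robust temporal difference learning for heavy-tailed rewards. *NeurIPS.*

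[9] A. Das, D. Nagaraj, S. Pal, A. Suggala and P. Varshney (2024) Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. *NeurIPS.*

[10] Z. Liu (2025) Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis. *Preprint.*

[11] G. Lugosi and S. Mendelson (2019) Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics.*

[12] Y. Cherapanamjeri, N. Tripuraneni, P. Bartlett and M. Jordan (2022) Optimal mean estimation without a variance. *COLT.*

[13] I. Diakonikolas, D. Kane and A. Pensia (2020) Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS.*

[14] J. Batson, D. Spielman and N. Srivastava (2012) Twice-Ramanujan sparsifiers. *SIAM Journal on Computing.*

[15] N. Srivastava and R. Vershynin (2013) Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability.*

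[16] M. Cohen, C. Musco and J. Pachocki (2016) Online row sampling. *APPROX.*

[17] O. Catoni and I. Giulini (2017) Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. *Preprint.*

[18] F. Orabona (2019) *Online Learning: A Modern Introduction Using Convex Optimization.* arXiv:1912.13213.

[19] B. Liu, S. Mahadevan and J. Liu (2012) Regularized off-policy TD-learning. *NeurIPS.*

[20] I. Ibragimov (1962) Some limit theorems for stationary processes. *Theory of Probability and its Applications.*

[21] L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira (2016) Sub-Gaussian mean estimators. *Annals of Statistics.*
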